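# Probability bounds for $n$ random events under $(n-d)$-wise independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natarajan, Ramachandra and Tan found sharp bounds, computable in polynomial time, on the probability that at least $k$ of $n$ events with given marginals occur under $(n-1)$-wise independence. We treat $(n-d)$-wise independence for general $d$. We give closed-form bounds that are sharp under explicit conditions on $k$ and the marginals, and that recover their bounds when $d=1$. For every fixed $d$ and all $k$, both sharp bounds are computable in polynomial time if the marginals stay a fixed distance from $1/2$. For fixed $d$ and arbitrary marginals, the distance of each sharp bound from the mutually independent value is computable within any fixed factor $1+\varepsilon$ in polynomial time. Exact computation for arbitrary marginals is NP-hard for every fixed $d\ge2$, even when $k=1$.

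*Keywords:* limited independence, probability bounds, Bonferroni bounds, approximation scheme, NP-hardness

*2020 MSC:* 60E15, 90C05, 68Q17

## 1 Introduction

Consider events $A_1,\dots,A_n$ with prescribed probabilities $0<a_1\le\dots\le a_n<1$, and let $N$ count those that occur. For $J\subseteq[n]=\{1,\dots,n\}$, let $\mathbf A^J$ be the atom on which exactly the events indexed by $J$ occur. We identify a measure with its values on the atoms. Mutual independence gives the measure
$$P_0(\mathbf A^J)=\prod_{i\in J}a_i\prod_{i\notin J}(1-a_i)=:\mathbf a^J .$$

Fix $1\le d\le n-1$ and put $\ell=n-d$. Let $\mathcal P$ be the set of probability measures with these marginals under which any $\ell$ of the events are mutually independent. For $k\in[n]$, the sharp bounds on $P(N\ge k)$ are determined by
$$\delta^+=\max_{P\in\mathcal P}P(N\ge k)-P_0(N\ge k),\qquad \delta^-=P_0(N\ge k)-\min_{P\in\mathcal P}P(N\ge k).$$

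For $d=1$, Natarajan, Ramachandra and Tan [8] showed that $\mathcal P$ is a segment and read off $\delta^\pm$ from its endpoints. The classical parity construction, which goes back to Bernstein (see [8]), shows what changes for larger $d$.

**Example 1 (Parity constructions).** Let all $a_i=1/2$ and choose $I\subseteq[n]$ with $|I|>\ell$. Conditioning $P_0$ on the parity of the number of occurring events in $I$ gives two members of $\mathcal P$. For $d=1$ these are the two endpoints. For $d=2$ there are $2(n+1)$ such measures, and their convex hull has dimension $n+1$.

### Overview

Section 2 parameterizes $\mathcal P$ by polynomials of degree less than $d$. It then identifies a subfamily of the $2^n$ nonnegativity conditions that implies all the others (Theorem 5).

Section 3 extends the formulas of [8] to every $d$ and $d\le k\le n-d+1$, with a sufficient condition on the marginals for sharpness (Theorem 10). It then treats the computation of $\delta^\pm$ for fixed $d$.

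- They can be computed exactly in polynomial time if the marginals in a fixed neighbourhood of $1/2$ take boundedly many distinct values (Theorem 12).
- They can be approximated within any fixed factor $1+\varepsilon$ in polynomial time for all marginals (Theorem 14).
- They are NP-hard to compute for unrestricted marginals if $d\ge2$ (Theorem 15). So the restriction in Theorem 12 cannot be dropped unless P = NP.

Theorem 17 gives both sharp bounds on the union in closed form under a condition that holds, for instance, if the $d+1$ largest marginals sum to at most $1$. Section 4 relates the results to classical bounds and gives a numerical example.

## 2 Characterization of $(n-d)$-wise independence

For a vector $\mathbf x$, write $x_S=\prod_{i\in S}x_i$ and $e_j(\mathbf x;U)=\sum_{S\subseteq U,\,|S|=j}x_S$. Complements $S^c$ are taken in $[n]$. A function $g$ on subsets has a unique expansion
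$$g(S)=\sum_{T\subseteq S}\hat g(T),\qquad \hat g(T)=\sum_{S\subseteq T}(-1)^{|T|-|S|}g(S).$$
Thus $g$ is a multilinear polynomial in the indicator vector of $S$, and $\deg g<d$ means that $\hat g(T)=0$ for $|T|\ge d$.

We set $\binom sj=0$ for $j<0$ or $j>s$. For $s\ge1$ and every integer $x$,
$$\sum_{j\ge x}(-1)^j\binom sj=(-1)^x\binom{s-1}{x-1},\qquad \sum_{j\le x}(-1)^j\binom sj=(-1)^x\binom{s-1}{x}.\tag{2.1}$$

Choose a *centre* $C\subseteq[n]$. Put $E_i=A_i$ and $b_i=a_i$ for $i\in C$, and put $E_i=\overline{A}_i$ and $b_i=1-a_i$ otherwise. Let $r_i=(1-b_i)/b_i$. The atom on which $E_i$ fails exactly for $i\in S$ is $\mathbf E_S:=\mathbf A^{C\triangle S}$, and $P_0(\mathbf E_S)=\mathbf a^Cr_S$.

**Proposition 2.** *For any centre, the members of $\mathcal P$ are exactly the measures*
$$P(\mathbf E_S)=\mathbf a^C\big(r_S-(-1)^{|S|}g(S)\big),\tag{2.2}$$
*where $\deg g<d$ and, for all $S\subseteq[n]$,*
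$$(-1)^{|S|}g(S)\le r_S.\tag{2.3}$$

*Proof.* Every signed measure has the form (2.2) for a unique function $g$, and (2.3) expresses nonnegativity. Summing (2.2) over $S\subseteq T$ gives
$$P\Big(\bigcap_{i\in T^c}E_i\Big)=b_{T^c}-(-1)^{|T|}\mathbf a^C\hat g(T).\tag{2.4}$$
Complementing events preserves independence. Hence a nonnegative $P$ lies in $\mathcal P$ exactly when $P(\bigcap_{i\in I}E_i)=b_I$ for all $|I|\le\ell$. By (2.4), this says that $\deg g<d$. ∎

The next lemma is the source of redundancy in (2.3).

**Lemma 3.** *Let $s=6d$ and $\rho_1,\dots,\rho_s\ge2$. Let $g$ have degree less than $d$ on the subsets of $[s]$. If $(-1)^{|T|}g(T)\le\rho_T$ for every proper subset $T$, then $|g([s])|\le\rho_{[s]}$.*

*Proof.* Put
$$F(T)=\sum_{R\subseteq T}\big(\rho_R-(-1)^{|R|}g(R)\big)=\prod_{j\in T}(1+\rho_j)-(-1)^{|T|}\hat g(T).$$
Given $|T|<d$, choose $T'\supset T$ with $|T'|=d$. The summands of $F(T')$ are nonnegative and $\hat g(T')=0$, so
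$$0\le F(T)\le F(T')=\prod_{j\in T'}(1+\rho_j).$$
Thus $\hat g(T)$ is a difference of two numbers in $[0,F(T')]$, and
$$|\hat g(T)|\le(3/2)^d\rho_{T'}\le(3/2)^d\,2^{-5d}\rho_{[s]}=(3/64)^d\rho_{[s]}.$$
There are at most $\sum_{j\le d}\binom{6d}j\le(6\mathrm e)^d$ such sets $T$, and $18\mathrm e<64$. ∎

For the rest of this section take $C=\{i:a_i\le1/2\}$, so that all $r_i\ge1$. A *block* is a set $U$ of odd cardinality with $r_U\ge2$. A set is *light* if it does not contain $6d$ pairwise disjoint blocks.

**Lemma 4.** *Let $S$ be light.*

*(i) For each odd $t\ge1$, fewer than $6dt$ indices $i\in S$ have $r_i\ge1+1/t$.*

*(ii) The sum of $r_i-1$ over the indices $i\in S$ with $r_i\le2$ is less than $18d$.*

*Proof.* Any $t$ indices as in (i) form a block, since $(1+1/t)^t\ge2$.

For (ii), collect the indices one at a time into groups. Close a group as soon as its size is odd and its sum of $r_i-1$ is at least $1$. Every closed group is a block, so there are at most $6d-1$ of them. Each closed group has sum less than $3$, and so does the unfinished group. ∎

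**Theorem 5.** *With $C=\{i:a_i\le1/2\}$, the members of $\mathcal P$ are exactly the measures (2.2) for which $\deg g<d$ and (2.3) holds for every light set.*

*Proof.* Suppose that (2.3) holds for all light sets, and let $S$ be a minimal set for which it fails. Then $S$ contains disjoint blocks $U_1,\dots,U_{6d}$. Let $R$ be the rest of $S$, and define
$$\tilde g(T)=\frac{(-1)^{|R|}}{r_R}\,g\Big(R\cup\bigcup_{j\in T}U_j\Big),\qquad T\subseteq[6d].$$
Fixing or identifying variables does not raise the degree, so $\deg\tilde g<d$. Since the blocks have odd size and $S$ is minimal, Lemma 3 applies with $\rho_j=r_{U_j}$. It gives $|g(S)|\le r_S$, a contradiction. Now apply Proposition 2. ∎

**Remark 6.** The inequality $r_i\ge1+1/t$ is equivalent to $|a_i-1/2|\ge1/(4t+2)$. If it holds for all $i$, with $t$ odd, then $\mathcal P$ has at most $(n+1)^{6dt}$ facets. If instead all $a_i=1/2$ and $d\ge2$, it has $2^n$ facets. Indeed, the inequalities (2.3) are then distinct, and complementing events permutes them transitively.

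## 3 Probability bounds on at least $k$ events occurring

The centre $C$ is arbitrary again. We first express the tail probability in terms of $g$.

**Lemma 7.** *If $\deg g<d$, the signed measure (2.2) satisfies $P(N\ge k)=P_0(N\ge k)+\Lambda(g)$, where*
$$\Lambda(g)=(-1)^{k+|C|+1}\,\mathbf a^C\sum_{|T|<d}\binom{n-|T|-1}{k-|T\setminus C|-1}\hat g(T).$$

*Proof.* Put $J=C\triangle S$. Then $S\supseteq T$ exactly when $J\cap T=T\setminus C$. The coefficient of $\hat g(T)$ in $P(N\ge k)$ is therefore
$$-\mathbf a^C(-1)^{|C|+|T\setminus C|}\sum_{j\ge k-|T\setminus C|}(-1)^j\binom{n-|T|}{j}.$$
Apply (2.1). ∎

### Bounds in closed form

Call $C$ *admissible* if the $d+1$ largest of $b_1,\dots,b_n$ sum to at most $1$. Let $P_C$ be the signed measure under which $\bigcap_{i\in I}E_i$ has mass $b_I$ for $|I|\le\ell$ and mass $0$ for $|I|>\ell$. By inclusion–exclusion,
$$P_C(\mathbf E_S)=b_{S^c}\Phi(S),\qquad \Phi(S):=\sum_{j=0}^{|S|-d}(-1)^je_j(S).\tag{3.1}$$
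Here $e_j(S)$ abbreviates $e_j(\mathbf b;S)$, and empty sums are zero. For equal $b_i$, the nonnegativity in the next lemma and the recurrence (3.2) appear in [2, Proposition 3.2 and Lemma 3.1].

**Lemma 8.** *Suppose that any $d+1$ of the $b_i$ with $i\in U$ sum to at most $1$. Then $\Phi(U)\ge0$. If $h=|U|-d$ is even and nonnegative, then $\Phi(U)\ge e_h(U\setminus\{u\})$ for each $u\in U$.*

*Proof.* We use induction on $h$; for $h<0$ we have $\Phi(U)=0$. For $h\ge0$, separating the terms that contain $b_u$ gives
$$\Phi(U)=(1-b_u)\Phi(U\setminus\{u\})+(-1)^he_h(U\setminus\{u\}).\tag{3.2}$$
This settles even $h$.

For odd $h$, take distinct $u,v\in U$ and put $U'=U\setminus\{u,v\}$. Two applications of (3.2) give
$$\Phi(U)=(1-b_u)(1-b_v)\Phi(U')+(1-b_u-b_v)e_{h-1}(U')-e_h(U').$$
Moreover,
$$h\,e_h(U')=\sum_{K\subseteq U',\,|K|=h-1}b_K\sum_{i\in U'\setminus K}b_i\le(1-b_u-b_v)\,e_{h-1}(U'),$$
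because $|U'\setminus K|=d-1$. Hence $\Phi(U)\ge0$. ∎

Thus $P_C\in\mathcal P$ if $C$ is admissible. The converse follows from (3.1) with $|S|=d+1$.

Let $y_i$ be the indicator of $E_i$, and put $\kappa=k-n+|C|$. The indicator of $\{N\ge k\}$ is
$$f(y)=\mathbf 1\Big[\sum_{i\in C}y_i-\sum_{i\notin C}y_i\ge\kappa\Big].$$
Let $f_\ell$ be its multilinear expansion with all monomials of degree above $\ell$ deleted. For $C=[n]$, the next lemma is the classical Bonferroni inequality [3].

**Lemma 9.** *If $-\ell\le\kappa\le\ell+1$, then $(-1)^{\ell+\kappa}(f_\ell-f)\ge0$ on $\{0,1\}^n$.*

*Proof.* Replacing $(f,C,\kappa)$ by $(1-f,C^c,1-\kappa)$ leaves the claim unchanged, so assume $\kappa\ge1$. Fix a point with support $Y$. If $|Y|\le\ell$, then $f_\ell=f$ there, so assume $|Y|>\ell$. Set the variables outside $Y$ to zero; this commutes with truncation.

Read the variables of $Y\setminus C$ and then those of $Y\cap C$, in a fixed order. Stop when the running signed sum first reaches $\kappa$. A stop occurs exactly when $f=1$. Hence $f$ is the sum, over all stopping histories, of the terms
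$$\prod_{i\in I}y_i\prod_{i\in K}(1-y_i),$$
where $I$ and $K$ index the ones and zeros that were read. Every such history has $|I|\equiv\kappa\pmod 2$.

Now evaluate at the point where $y_i=1$ for all $i\in Y$. A term with $K\ne\emptyset$ contributes
$$\sum_{j\le\ell-|I|}(-1)^j\binom{|K|}j=(-1)^{\ell+\kappa}\binom{|K|-1}{\ell-|I|}$$
to $f_\ell-f$, which has the required sign. At most one term has $K=\emptyset$, and it contributes $0$ or $-1$.

It remains to offset this contribution when such a term exists and $\ell+\kappa$ is even. In that case $\kappa\le\ell$ and $|Y\cap C|\ge\kappa$. The history consisting of $|Y|-\kappa$ zeros followed by $\kappa$ ones is then a stopping history. It contributes $\binom{|Y|-\kappa-1}{\ell-\kappa}\ge1$. ∎

**Theorem 10.** *Let $C\subseteq[n]$ satisfy $d\le k+|C|\le2n-d+1$, as every $C$ does when $d\le k\le n-d+1$. Put*
$$\Delta_C=\sum_{|T|<d}(-1)^{d-1-|T|}\binom{n-|T|-1}{k-|T\setminus C|-1}\,b_{T^c}.$$
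*Then every $P\in\mathcal P$ satisfies:*

*(i) $P(N\ge k)\le P_0(N\ge k)+\Delta_C$ if $k+d+|C|$ is even;*

*(ii) $P(N\ge k)\ge P_0(N\ge k)-\Delta_C$ if $k+d+|C|$ is odd.*

*If $C$ is admissible, the bound is sharp and is attained by $P_C$.*

*Proof.* By (2.4), $P_C$ corresponds to $\mathbf a^C\hat g(T)=(-1)^{|T|}b_{T^c}$ for $|T|<d$. Lemma 7 gives
$$P_C(N\ge k)=P_0(N\ge k)+(-1)^{k+d+|C|}\Delta_C.$$
Integrating monomial by monomial shows that $\int f_\ell\,dP=P_C(N\ge k)$ for every $P\in\mathcal P$. The hypothesis on $k+|C|$ is that of Lemma 9, and $\ell+\kappa\equiv k+d+|C|\pmod2$. Integrating the inequality of Lemma 9 therefore gives (i) and (ii). Sharpness follows from Lemma 8. ∎

**Remark 11.** Suppose that the largest of the numbers $\min(a_i,1-a_i)$, attained at $i=c$, is at least the sum of the next $d$. Then $C=\{i:a_i\le1/2\}$ and $C\triangle\{c\}$ are both admissible. Their sizes have opposite parities, so Theorem 10 gives both sharp bounds for $d\le k\le n-d+1$.

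For $d=1$ this hypothesis always holds, and $\Delta_C=\binom{n-1}{k-1}\mathbf a^C$. This recovers the sharp bounds of [8] for all marginals and all $k$.

Sharp bounds of this kind are optimal values of the exponentially large linear program of Hailperin [4]. With unequal marginals, formulas are known for $\ell=1$ [11], for the upper bound on the union when $\ell=2$ [10], and for $\ell=n-1$ [8]. With equal marginals, symmetrization reduces the problem to the binomial moment program of Prékopa [9] (see [10]), and the intersection has been studied in detail [1, 2]. We know of no earlier formula or polynomial-time method for general unequal marginals in the range $3\le\ell\le n-2$.

### Computing the sharp bounds

Let the marginals be rational, with total encoding length $L$, and take $C=\{i:a_i\le1/2\}$. Fix one of the two signs, and keep $\Lambda$ fixed. For any $\boldsymbol\rho\in[1,\infty)^n$, define
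$$V(\boldsymbol\rho)=\max\big\{\pm\Lambda(g):\ \deg g<d,\ \ (-1)^{|S|}g(S)\le\rho_S\ \text{for all }S\big\}.\tag{3.3}$$
Then $V(\mathbf r)=\delta^\pm$. Apply Section 2 to the marginals $1/(1+\rho_i)$. It shows that the feasible set is compact, contains $0$, and is defined by the sets that are light for $\boldsymbol\rho$.

We also use the standard symmetrization argument. Partition $[n]$ into *classes*, each contained in $C$ or in $C^c$, on which $\boldsymbol\rho$ is constant. Permutations within classes preserve $\Lambda$ and the feasible set. By averaging, we may require $g$ to be invariant under them, which imposes equalities among its at most $n^d$ coefficients. The constraint for $S$ then depends only on its *profile*, the list of its intersection sizes with the classes.

**Theorem 12.** *Let $0<\tau<1/2$. Suppose that the marginals lying in $(1/2-\tau,1/2+\tau)$ take at most $c$ distinct values. Then, for every $k$, both sharp bounds are computable exactly in time $n^{O(d/\tau+c)}L^{O(1)}$.*

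*Proof.* Let $t$ be the least positive odd integer with $4t+2\ge1/\tau$. Use the classes of equal marginals. By Lemma 4(i) and Remark 6, a light set has fewer than $6dt$ indices whose marginals lie outside the interval. There are at most $(n+1)^{6dt+c}$ profiles with this property.

Keep one constraint for each of these profiles. The resulting linear program has value $\delta^\pm$ and can be solved in time polynomial in its size [7]. Finally, $P_0(N\ge k)$ is obtained by expanding $\prod_i(1-a_i+a_ix)$. ∎

For arbitrary marginals, we show that odds $r_i$ close to $1$ can be replaced by their mean. The relative error does not grow with the number of odds replaced.

**Lemma 13.** *There are computable constants $\eta_d,K_d>0$, depending only on $d$, with the following property. Let $\boldsymbol\rho\in[1,\infty)^n$ and $0<\eta\le\eta_d$. Let $U$ be contained in $C$ or in $C^c$, with $\rho_i\le1+\eta$ for $i\in U$. Obtain $\boldsymbol\rho'$ by replacing the entries in $U$ by their arithmetic mean. Then*
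$$V(\boldsymbol\rho)\le V(\boldsymbol\rho')\le(1+K_d\sqrt\eta)\,V(\boldsymbol\rho).$$

*Proof.* Implied constants depend only on $d$, and $\eta$ is small in terms of $d$. Let $m=|U|\ge1$. Write sets as $R\cup T$, with $R\subseteq U^c$ and $T\subseteq U$.

By Maclaurin's inequality, the mean of $\rho_T$ over the $j$-subsets of $U$ is at most $(\frac1m\sum_{i\in U}\rho_i)^j$. So averaging a feasible $g$ over the permutations of $U$ gives a feasible solution for $\boldsymbol\rho'$ with the same objective value. This proves the first inequality.

For $i\in U$, put $v_i=\rho_i-1$ and $v_i'=W/m$, where $W=\sum_{i\in U}v_i$. If $W\le\sqrt\eta$, then $\rho_S'\le\mathrm e^{\sqrt\eta}\rho_S$ for all $S$, and scaling proves the second inequality. Assume therefore that $W>\sqrt\eta$. More than $\eta^{-1/2}\ge d$ of the $v_i$ are then positive.

*Step 1: a candidate solution.* Take an optimal $g'$ for $\boldsymbol\rho'$ that is symmetric in $U$. It has the form
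$$g'(R\cup T)=\sum_{j<d}\gamma_j(R)\binom{|T|}{j}\Big/\binom mj,\qquad\deg\gamma_j<d-j.$$
For $\mathbf u\in\{\mathbf v,\mathbf v'\}$, define
$$g_{\mathbf u}(R\cup T)=\sum_{j<d}\gamma_j(R)\,\frac{e_j(\mathbf u;T)}{e_j(\mathbf u;U)}.$$
Then $g_{\mathbf v'}=g'$ and $\deg g_{\mathbf v}<d$. The average of $g_{\mathbf v}$ over the permutations of $U$ is $g'$, so $\Lambda(g_{\mathbf v})=\Lambda(g')$. We show that $g_{\mathbf v}$ is nearly feasible for $\boldsymbol\rho$.

*Step 2: reduction to one variable.* Write $u(T)=\sum_{i\in T}u_i$, and put $X=\min(W,18d)\ge\sqrt\eta$. Bounding the terms of $u(T)^j$ that have a repeated index gives, for $j\ge1$,
$$0\le u(T)^j-j!\,e_j(\mathbf u;T)\le\binom j2\eta\,u(T)^{j-1}.$$
Apply this to $T$ and to $U$. For $u(T)\le X$ and $j<d$, we obtain
$$\frac{e_j(\mathbf u;T)}{e_j(\mathbf u;U)}=\Big(\frac XW\Big)^j\Big[\Big(\frac{u(T)}X\Big)^j+O(\sqrt\eta)\Big].$$
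Fix $R$. Let $\varphi(y)=\rho_R^{-1}\sum_{j<d}\gamma_j(R)(X/W)^jy^j$, and let $H$ be the sum of the absolute values of its coefficients. Then
$$g_{\mathbf u}(R\cup T)/\rho_R=\varphi\big(u(T)/X\big)+O(\sqrt\eta\,H)\qquad\text{whenever }u(T)\le X.\tag{3.4}$$

*Step 3: bounding $\varphi$.* Let $y\in[0,1]$. Since $W/m\le\eta\le X\le W$, there are sets $T$ of both parities with $v'(T)\le X$ and $|v'(T)-Xy|\le2\eta$. They satisfy
$$\rho_T'\le\mathrm e^{Xy+2\eta},\qquad |v'(T)/X-y|\le2\sqrt\eta.$$
Use the constraints on $g'$ at these two sets, together with (3.4) and the bound $|\varphi'|\le dH$ on $[0,1]$. This gives
$$|\varphi(y)|\le\mathrm e^{Xy+2\eta}+O(\sqrt\eta\,H).\tag{3.5}$$
Interpolation at $d$ fixed points shows that $H=O(\max_{[0,1]}|\varphi|)$. As $X\le18d$, (3.5) yields $H=O(1)+O(\sqrt\eta\,H)$. Hence $H=O(1)$ for small $\eta$, uniformly in $R$.

*Step 4: feasibility.* Let $S=R\cup T$ be light for $\boldsymbol\rho$. Lemma 4(ii) gives $v(T)\le X$. Also $\ln\rho_T\ge v(T)-\eta v(T)/2\ge v(T)-9d\eta$. By (3.4) and (3.5),
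$$|g_{\mathbf v}(S)|\le\rho_R\big(\mathrm e^{v(T)+2\eta}+O(\sqrt\eta)\big)\le(1+K_d\sqrt\eta)\rho_S$$
for a suitable $K_d$. By Theorem 5, $g_{\mathbf v}/(1+K_d\sqrt\eta)$ is feasible for $\boldsymbol\rho$. ∎

**Theorem 14.** *For all rational marginals, all $k$ and all $\varepsilon>0$, one can compute numbers $\tilde\delta^\pm$ with*
$$\delta^\pm\le\tilde\delta^\pm\le(1+\varepsilon)\delta^\pm$$
*in time $K(d,\varepsilon)\,n^{O(d)}L^{O(1)}$, where $K(d,\varepsilon)$ depends only on $d$ and $\varepsilon$.*

*Proof.* Choose an odd $t\ge3$ such that $\eta=1/t\le\eta_d$ and $(1+K_d\sqrt\eta)^2\mathrm e^{6d\eta}\le1+\varepsilon$.

Apply Lemma 13 to the indices in $C$ with $r_i\le1+\eta$, and then to those in $C^c$. Call the resulting vector $\mathbf r'$. Round each entry of $\mathbf r'$ in $(1+\eta,2)$ up to a multiple of $\eta^2$, obtaining $\mathbf r''$.

A set $S$ that is light for $\mathbf r'$ contains fewer than $6dt$ rounded indices, so $r_S''\le\mathrm e^{6d\eta}r_S'$. Scaling and Theorem 5 give
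$$V(\mathbf r')\le V(\mathbf r'')\le\mathrm e^{6d\eta}V(\mathbf r').$$
Thus $\tilde\delta^\pm=V(\mathbf r'')$ has the required accuracy.

For $\mathbf r''$ there are at most two averaged classes and at most $2t^2$ rounded classes. Treat the remaining indices, which have $r_i''\ge2$, as singleton classes. By Lemma 4(i), a light set contains fewer than $6dt$ rounded indices and fewer than $6d$ remaining indices. It therefore suffices to keep
$$(n+1)^2\,(6dt)^{2t^2}\,(n+1)^{6d}$$
profiles in (3.3) and solve the resulting linear program. ∎

The numbers $P_0(N\ge k)\pm\tilde\delta^\pm$ are valid bounds. Their errors are relative to $\delta^\pm$, which may be exponentially small in $n$.

Kaski, Mannila and Mohapatra [6] proved that sharp union bounds are NP-hard to compute from arbitrary feasible intersection probabilities. The next theorem shows that hardness persists when the only input is the list of marginals and any $n-2$ of the events are independent.

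**Theorem 15.** *For every fixed $d\ge2$, each of the two sharp bounds on $P(N\ge1)$ is NP-hard to compute from rational marginals.*

*Proof.* We reduce from the NP-complete problem PARTITION [5]: given positive integers $c_1,\dots,c_m$ with even sum $2M$, decide whether some subset sums to $M$.

First let $d=2$. Let $\theta\in(1,1.3)$ solve $\mathrm e^\theta(\theta-1)=1$, and put
$$\lambda=2\mathrm e^\theta+1,\qquad\gamma=1/(2M^2),\qquad w_i=\theta c_i/M.$$
Take $n=m+3$ and $w_{m+1}=w_{m+2}=w_{m+3}=0$. For now let $r_i=\mathrm e^{w_i}$ and $a_i=1/(1+r_i)$; the order of the marginals plays no role. Here $C=[n]$ and $\{N=0\}=\mathbf E_{[n]}$. So $\delta^+/\mathbf a^{[n]}$ and $\delta^-/\mathbf a^{[n]}$ are, in some order, the maxima of $g([n])$ and $-g([n])$ over affine $g$ satisfying (2.3).

*Case 1: a partition exists.* For $S\subseteq[m]$, let $g(S,y)$ be the value of the affine function $g$ at the indicator vector of $S$ followed by $(y,y,y)$.

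The point $(\frac13,\frac13,\frac13)$ is the mean of the vertices of weight one in $\{0,1\}^3$. It is also a convex combination of the vertices of weights zero and two. By complementation, $(\frac23,\frac23,\frac23)$ is likewise a convex combination of vertices of either parity. Hence (2.3) implies $|g(S,y)|\le r_S$ for $y\in\{\frac13,\frac23\}$.

If $S$ is one side of the partition, then
$$|g([n])|=\big|g(S,\tfrac23)+g([m]\setminus S,\tfrac23)-g(\emptyset,\tfrac13)\big|\le\lambda.$$

*Case 2: no partition exists.* Every sum $w(S)=\sum_{i\in S}w_i$ then satisfies $|w(S)-\theta|\ge1/M$. Taylor's formula at $\theta$ gives
$$\mathrm e^x\ge\mathrm e^\theta x-1+(x-\theta)^2/2\qquad(x\ge0).$$
So $g(S)=\mathrm e^\theta w(S)-1+\gamma$ satisfies $-1\le g(S)\le r_S$. Both $g$ and $-g$ are feasible, and $g([n])=\lambda+\gamma$.

Now replace $r_1,\dots,r_m$ by rationals $r_i\ge1$ with $\sum_i|\ln r_i-w_i|\le\gamma/100$. These are computable in polynomial time. By scaling, each maximum changes by a factor between $\mathrm e^{-\gamma/100}$ and $\mathrm e^{\gamma/100}$. Since $\lambda+\gamma<9$, both maxima are below $\lambda+\gamma/4$ in Case 1 and above $\lambda+3\gamma/4$ in Case 2. Either sharp bound therefore decides the instance.

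For $d>2$, keep $\ell=m+1$ and append $d-2$ events of probability $\xi=\gamma\mathbf a^{[n]}/(100d)$. An $\ell$-wise independent measure on the enlarged family restricts to one on the original family. Conversely, any such measure on the original family extends by adding the new events independently. Each sharp bound thus changes by at most $d\xi$, which preserves the gap. ∎

### Unions and intersections

For the union, a second construction gives both sharp bounds in further cases. The idea of conditioning on the event of largest probability comes from the treatment of $\ell=2$ in [10]. The centre is arbitrary again.

**Lemma 16.** *Let $b_c=\max_ib_i$. Suppose that any $d+1$ of the $b_i$ with $i\ne c$ sum to at most $1$. Then some $P\in\mathcal P$ satisfies*
$$P(\mathbf E_S)=(1-b_c)\,b_{S^c}\,\Phi(S\setminus\{c\})\qquad\text{for all }S\ni c.$$

*Proof.* Put $\beta=b_c$, $Y=[n]\setminus\{c\}$ and $x_+=\max(x,0)$. Define signed measures on the events indexed by $Y$ through
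$$Q_0\Big(\bigcap_{i\in I}E_i\Big)=b_I\,\mathbf 1[|I|<\ell],\qquad Q_1\Big(\bigcap_{i\in I}E_i\Big)=b_I\,\beta^{-(|I|-\ell+1)_+}.$$
Let $P$ equal $\beta Q_1$ on $E_c$ and $(1-\beta)Q_0$ on its complement. Substitution shows that $P(\bigcap_{i\in I}E_i)=b_I$ for all $I\subseteq[n]$ with $|I|\le\ell$.

Consider the atom with failure set $U\subseteq Y$, and put $h=|U|-d$. Its $Q_0$-mass is $b_{Y\setminus U}\Phi(U)$. This is nonnegative by Lemma 8 and gives the stated formula. Its $Q_1$-mass is $b_{Y\setminus U}G(U)$, where
$$G(U)=\sum_{j\ge0}(-1)^j\beta^{-(j-h)_+}e_j(U).$$
For $u\in U$, separate the terms containing $b_u$ and use the identity
$$\beta^{-(j-h)_+}=\beta\cdot\beta^{-(j-h+1)_+}+(1-\beta)\mathbf 1[j\le h-1].$$
This gives
$$G(U)=(\beta-b_u)\,G(U\setminus\{u\})+(1-\beta)\,\Phi(U\setminus\{u\}).$$
Since $G(\emptyset)=\beta^{-d}>0$ and $\beta\ge b_u$, induction shows that $G\ge0$. ∎

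Put $B_{-1}=0$ and
$$B_h=\Big(\sum_{j=0}^h(-1)^je_j(\mathbf a;[d+h])\Big)\prod_{i>d+h}(1-a_i),\qquad0\le h\le\ell.$$

**Theorem 17.** *With $h$ ranging over $\{-1,0,\dots,\ell\}$, every $P\in\mathcal P$ satisfies*
$$1-\min_{h\text{ even}}B_h\ \le\ P\Big(\bigcup_{i=1}^nA_i\Big)\ \le\ 1-\max_{h\text{ odd}}B_h.$$
*Both bounds are sharp if there is an admissible centre $[z]$, with $0\le z\le n$, such that $z<d$, or $z=n$, or $a_z+a_{z+1}\ge1$.*

*Proof.* Let $h\ge0$, and let $N'$ count the occurring events among the first $d+h$. By (2.1),
$$(-1)^h\Big(\sum_{j\le h}(-1)^j\binom{N'}j-\mathbf 1[N'=0]\Big)\ge0,\tag{3.6}$$
with equality exactly when $N'\le h$. Multiply by the indicator that none of the last $\ell-h$ events occurs. The truncated sum becomes a polynomial of degree at most $\ell$ in the indicators, with expectation $B_h$. This proves the bounds.

For sharpness take $C=[z]$, so that $\{N=0\}=\mathbf E_C$. It suffices to attain $P(N=0)=B_h$ for one $h$ of each parity.

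*Case 1: $z\ge d$.* By (3.1), $P_C$ attains $B_{z-d}$. The hypothesis makes $b_z=a_z$ the largest of the $b_i$. Lemma 16 with $c=z$ then attains $B_{z-d-1}$.

*Case 2: $z<d$.* Now $P_C$ attains $B_{-1}=0$. Obtain $P$ from $P_C$ by changing the mass of $\bigcap_{i\in I}E_i$ from $0$ to $B_0$ for every $I\subseteq C^c$ with $|I|>\ell$. Only atoms $\mathbf E_S$ with $S\supseteq C$ change. For these, with $h=|S|-d$,
$$P(\mathbf E_S)=b_{S^c}\Phi(S)+B_0\sum_{j>h}(-1)^j\binom{|S\setminus C|}{j}.$$
This equals $B_0$ for $S=C$.

For $S\ne C$, the last sum is $(-1)^{h+1}\binom{|S\setminus C|-1}h$, which can be negative only for even $h\ge0$. In that case choose $u\in S\setminus C$. Lemma 8 gives
$$b_{S^c}\Phi(S)\ge b_{S^c}\,e_h\big(S\setminus(C\cup\{u\})\big)\ge\binom{|S\setminus C|-1}hB_0.$$
The last step holds because each term is a product of $\ell$ of the numbers $1-a_i$, and $B_0$ is the smallest such product. Hence $P\in\mathcal P$. ∎

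Applying Theorem 17 to the complementary events gives the corresponding bounds on the intersection.

## 4 Examples

**Example 18 (Bonferroni bounds).** Suppose that $a_\ell+\dots+a_n\le1$, so that $[n]$ is admissible. By Case 1 above, the two sharp bounds on the union are
$$\sum_{j=1}^{\ell}(-1)^{j-1}e_j(\mathbf a;[n])\qquad\text{and}\qquad a_n+(1-a_n)\sum_{j=1}^{\ell-1}(-1)^{j-1}e_j(\mathbf a;[n-1]).\tag{4.1}$$
The first is the Bonferroni bound of order $\ell$. The condition on the marginals is also necessary for it to be attained, since equality in (3.6) forces $N\le\ell$ and hence $P=P_{[n]}$.

Under the same condition, Case 2 applied to the complements shows that the probability of the intersection ranges over exactly $[0,a_1\cdots a_\ell]$. These statements extend Theorems 2.2 and 2.3 of Berend, Ernst, Kontorovich and Kumar [2] to unequal marginals.

**Example 19 (From pairwise to $\ell$-wise independence).** For $2\le\ell\le n-1$, the second bound in (4.1) is attained if and only if
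$$a_{\ell-1}+\dots+a_{n-1}\le1.$$
Sufficiency is Lemma 16 with $C=[n]$ and $c=n$. For necessity, equality in (3.6) forces the conditional law given $\overline A_n$ to be $Q_0$. Nonnegativity of its atoms with $d+1$ failures then gives the condition.

For $\ell=2$, this says that the upper bound $a_n+(1-a_n)\sum_{i<n}a_i$ is attained whenever it is at most $1$. That case is due to Ramachandra and Natarajan [10, Theorem 2.2].

**Example 20 (Numerical example).** Take six $4$-wise independent events with $\mathbf a=(0.1,0.1,0.2,0.4,0.8,0.9)$, so that $d=2$. The centres $[3]$ and $[4]$ are admissible, and Theorem 10 applies to both for every $k$. It gives
$$10^6\Delta_{[3]}=576\binom4{k-1}+376\binom4{k-2},\qquad10^6\Delta_{[4]}=424\binom4{k-1}+224\binom4{k-2}.$$
The resulting values are exact.

| $k$ | Sharp lower bound | Mutual independence | Sharp upper bound |
|---|---|---|---|
| 1 | 0.9918 | 0.992224 | 0.9928 |
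| 2 | 0.8796 | 0.882280 | 0.8842 |
| 3 | 0.4808 | 0.484240 | 0.4892 |
| 4 | 0.1218 | 0.126360 | 0.1294 |
| 5 | 0.0130 | 0.014320 | 0.0164 |
| 6 | 0.0002 | 0.000576 | 0.0008 |

## References

Statement numbers in [2] and [10] refer to the arXiv versions.

[1] I. Benjamini, O. Gurel-Gurevich and R. Peled, On $K$-wise independent distributions and Boolean functions, arXiv:1201.3261.

[2] D. Berend, P. A. Ernst, A. Kontorovich and R. Kumar, Exact expressions for the maximal probability that all $k$-wise independent bits are 1, *J. Theoret. Probab.* 39 (2026), article 58; arXiv:2407.18688.

[3] C. E. Bonferroni, Teoria statistica delle classi e calcolo delle probabilità, *Pubbl. R. Ist. Super. Sci. Econ. Commer. Firenze* 8 (1936), 3–62.

[4] T. Hailperin, Best possible inequalities for the probability of a logical function of events, *Amer. Math. Monthly* 72 (1965), 343–359.

[5] R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum, 1972, 85–103.

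[6] P. Kaski, H. Mannila and C. K. Mohapatra, Optimal union probability interval is NP-hard, arXiv:2605.03556.

[7] L. G. Khachiyan, A polynomial algorithm in linear programming, *Soviet Math. Dokl.* 20 (1979), 191–194.

[8] K. Natarajan, A. K. Ramachandra and C. Tan, Probability bounds for $n$ random events under $(n-1)$-wise independence, *Oper. Res. Lett.* 51 (2023), 116–122.

[9] A. Prékopa, Sharp bounds on probabilities using linear programming, *Oper. Res.* 38 (1990), 227–239.

[10] A. K. Ramachandra and K. Natarajan, Tight probability bounds with pairwise independence, *SIAM J. Discrete Math.* 37 (2023), 516–555; arXiv:2006.00516.

[11] B. Rüger, Das maximale Signifikanzniveau des Tests: "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen", *Metrika* 25 (1978), 171–178.
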